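# The Fisher information does not determine generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective dimension counts the parameters of a model that its Fisher information resolves, and it has been proposed as a substitute for the parameter count in generalization bounds. We show that no quantity computed from the Fisher information alone can characterize generalization, even for bounded polynomial models of low degree. We construct two such models, with $d$ parameters and degree $O(\log d)$, whose Fisher information matrices coincide at every parameter and whose global and local effective dimensions are at most $5$. One generalizes like a model with a single parameter. The other fits $\Omega(d)$ arbitrary labels. The degree is optimal up to a constant factor. A second construction, of polylogarithmic degree, shows that training can reach this hidden capacity: gradient flow memorizes noise in polynomial time, although the effective dimension is bounded everywhere.

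## 1 Introduction

Counting parameters says little about how a large model will perform on new data. A natural refinement is to count only those directions in parameter space along which the predictions change noticeably. The Fisher information identifies these directions, and the *effective dimension* turns its spectrum into a number [1, 2]. Abbas, Sutter, Figalli and Woerner [3] localized this number around the trained parameters and observed that it follows the test error of neural networks.

The generalization bounds proved for it still depend on the number of parameters $d$. The bound in [3], for example, carries a prefactor $c_d(1+\varepsilon\Lambda)^d$, where $\Lambda$ measures how fast the logarithm of the Fisher matrix varies. This leaves the motivating question open. If a well-behaved model has a small effective dimension, must it generalize, however many parameters it has? If not, does some other function of the Fisher information describe its generalization error?

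We answer both questions negatively, for models that are bounded polynomials of low degree in their parameters. Our results are as follows (see also Table 1).

- Two models of degree $O(\log d)$ can have exactly the same Fisher information, and an effective dimension of at most $5$, while their generalization gaps at $n=\Theta(d)$ samples are $O(n^{-1/2})$ and nearly $1/2$ (Theorem 3).
- Degree $\Omega(\log d)$ is necessary for this (Proposition 2).
- On a model of polylogarithmic degree and bounded effective dimension, gradient flow fits any labels in polynomial time (Theorem 8).

| | Theorem 3, model $w'$ | Theorem 3, model $w$ | Theorem 8 |
|---|---|---|---|
| Number of parameters | $\Theta(n)$ | $\Theta(n)$ | $\le n^{1+\nu}$, any $\nu>0$ |
| Degree | $O(\log n)$ | $O(\log n)$ | $(\log n)^{O(1)}$ |
| Global and local effective dimension | $\le5$ | $\le5$ | $\le10$ |
| Generalizes at rate $n^{-1/2}$ | ✓ | ✗ | ✗ |
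| Fits $n$ random labels | ✗ | ✓ | ✓, by gradient flow |

Table 1: **Overview of the models constructed.** The first two have the same Fisher information at every parameter.

## 2 Preliminaries

This section reviews earlier work and fixes the setting. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $D$ for the derivative, and $\mathcal B_r$ for the closed real ball of radius $r$ around the origin. The parameter space is $\Theta=\mathcal B_1\subset\mathbb R^d$. Eigenvalues $\lambda_i$ are listed in decreasing order.

### 2.1 Related work

The effective dimension was derived in [1] from a covering argument for a constant Fisher matrix. The bounds in [2, 3] allow the matrix to vary, at the price of dimensional constants. The two-scale effective dimension [4] allows singular matrices, but it is at least $2d/3$ in the range covered by its generalization bound. The Fisher–Rao norm [5] and the Fisher width [6] are also built from the Fisher information. Other recent bounds use further information, such as the curvature of the training objective [7] or the finite-scale behavior of the layers [8].

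On the negative side, reparametrization can change the sharpness of a minimum without changing the predictor [9], and in overparameterized settings no bound is tight for all algorithms and distributions [10]. Neither result says whether a Fisher matrix that is close to low rank on all of $\Theta$ limits the capacity.

For merely differentiable models, classical geometry suggests that it does not. Isometric embeddings are very flexible [11], and a $C^1$ map of rank at most one can send a cube onto a square [12]. Polynomials are much more rigid. The quantitative Sard theorem bounds the size of their images by the singular values of their derivatives [13], with constants that are exponential in $d$. These constants, and counterexamples to Sard's theorem in infinite dimension, are studied in [14]. Those counterexamples concern the critical set of a map, whereas we need near-degeneracy on the entire domain.

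We borrow several ideas. High-dimensional Gaussian landscapes have many nondegenerate maxima near their top [15, 16]. Lemma 7 uses Nash's solution of the linearized embedding equation [11]. The encoding behind Theorem 8 resembles the chaotic analog codes of [17]. Proposition 2 uses a Gaussian shift argument of the kind found in [18].

### 2.2 Generalization error

A model is given by a *weight map* $w:\Theta\to\mathbb R^N$, and predicts $\langle w(\theta),x\rangle$ on an input $x\in\{\pm1\}^N$. Its degree is the degree of $w$ as a polynomial in $\theta$. For labels $y\in\{\pm1\}$ we use the loss
$$\ell(u,y)=\tfrac12\big(1-y\max\{-1,\min\{1,u\}\}\big)\in[0,1],$$
which is $\frac12$-Lipschitz in $u$ and vanishes at $u=y$. We write $R(\theta)$ for the expected loss and $R_n(\theta)$ for the average loss on $n$ i.i.d. samples. If the labels are independent random signs, as in the experiment of [19], then $R(\theta)=1/2$ for every $\theta$.

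### 2.3 Fisher information

Let $x$ be uniform and let $p(y|x;\theta)$ be Gaussian with mean $\langle w(\theta),x\rangle$ and unit variance. The Fisher information matrix is then
$$F_w(\theta)=Dw(\theta)^{\mathsf T}Dw(\theta).$$
If $w$ has degree $q$, Kellogg's form of Markov's inequality [20] gives
$$\max_\Theta\|Dw\|\le q^2\max_\Theta|w|.\tag{1}$$
Hence a bounded model of degree $O(\log d)$ has derivatives of polylogarithmic size, to every fixed order.

## 3 Effective dimension

One definition covers both notions from [3].

**Definition 1.** For $\kappa>1$ and a set $U\subseteq\Theta$ of volume $V_U>0$, let
$$d_\kappa(U):=\frac{2}{\log\kappa}\log\left(\frac1{V_U}\int_U\sqrt{\det\big(\mathrm{id}+\kappa\bar F(\theta)\big)}\,\mathrm d\theta\right),\qquad \bar F:=\frac{d\,V_U}{\int_U\operatorname{tr}F}\,F .$$
Take $\kappa=\kappa_{n,\gamma}:=\gamma n/(2\pi\log n)$ for a fixed $\gamma\in(0,1]$. Then $U=\Theta$ gives the *global effective dimension*, and $U=\{\theta\in\Theta:|\theta-\theta^\star|\le\varepsilon\}$ gives the *local effective dimension* around $\theta^\star$.

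We first show that a model of very low degree cannot hide $\Omega(d)$ bits from its Fisher information.

**Proposition 2** (Lower bound on the degree). *For every $c>0$ there is a constant $C$ such that the following holds for $d\ge C$ and $1\le q\le d$. If $w$ has degree $q$ and $w(\Theta)$ contains $e^{cd}$ points at mutual distance at least $c$, then*
$$\max_\Theta\operatorname{tr}F_w\ge d\,C^{-q}.$$

The proof is in Appendix A. By (1), such a model, if bounded and of degree $o(\log d)$, has $d^{1-o(1)}$ Fisher eigenvalues of size at least $d^{-o(1)}$ at some parameter. We now show that this fails completely at degree $O(\log d)$.

## 4 Generalization and the Fisher information

### 4.1 Two models with the same Fisher information

By [21, Theorem 4.6.1], there is a universal constant $c_0\in(0,1/256]$ with the following property. If $n\le c_0k$ and $X$ is an $n\times k$ matrix of independent random signs, then with probability at least $1-2e^{-n}$,
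$$\text{all $n$ singular values of $X$ lie in }[\sqrt k/2,\,2\sqrt k].\tag{2}$$

**Theorem 3.** *Let $\delta\in(0,1/2)$ and $A\ge3$. There is a constant $C$ such that, for all sufficiently large $d$, there exist polynomial maps $w,w':\mathbb R^d\to\mathbb R^N$, with $N=d^2+2d+2$, of degree at most $C\log d$ and norm at most $6$ on $\Theta$, with the following properties.*

1. *$F_w(\theta)=F_{w'}(\theta)=:F(\theta)$ for every $\theta$.*
2. *$\lambda_3(F(\theta))\le d^{-2A}$ on $\Theta$. Moreover, $d_\kappa(U)\le5$ for every $U\subseteq\Theta$ of positive volume and every $\kappa\in[d^{3/4},d^{2A-4}]$.*
3. *For every $n$ and every data distribution, the model $w'$ satisfies*
$$\mathbb E\sup_{\theta\in\Theta}|R(\theta)-R_n(\theta)|\le\frac1{2\sqrt n}+\frac2d .$$
4. *Every unit vector of $\mathbb R^d\times\{0\}$ lies within $\delta$ of $w(\Theta)$. For $n=\lfloor c_0d\rfloor$ uniform inputs, with probability at least $1-2e^{-n}$, every labeling admits a $\theta^\star\in\Theta$ at which the model $w$ has $R_n(\theta^\star)\le\delta$. For random labels, therefore,*
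$$R(\theta^\star)-R_n(\theta^\star)\ge\tfrac12-\delta .$$

For this $n$, the value $\kappa_{n,\gamma}$ lies in the range of part 2. The local effective dimension is thus at most $5$ around every parameter and at every radius.

### 4.2 Proof of Theorem 3

The idea is to round $\theta$ to a nearby local maximum of a random landscape. Rounding is locally constant, so it contributes nothing to the Fisher information, yet it takes exponentially many values. A single scalar factor switches the model off between the maxima, which costs one eigenvalue. The difficulty is to do this with a degree that does not grow polynomially in $d$.

The first lemma supplies the landscape and is proved in Appendix B.

**Lemma 4.** *There is a universal constant $M_0$ such that for all $\alpha,\delta\in(0,1)$ there exist $\rho\ge1/\delta$, $q_0\in\mathbb N$ and levels $a_0<a_1$ with the following property. For every $d$, some real polynomial $\Psi$ in $d$ variables, of degree at most $q_0$, satisfies:*

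- *(a) every point of $\mathcal B_\rho$ is within $\delta\rho$ of a point where $\Psi\ge a_1$;*
- *(b) if $u\in\mathcal B_{2\rho}$ and $\Psi(u)\ge a_0$, then $|\nabla\Psi(u)|\le\alpha$ and $\|\nabla^2\Psi(u)+\mathrm{id}\|\le\alpha$;*
- *(c) $|\Psi|\le M_0$ at all points of $\mathbb C^d$ within distance $1$ of $\mathcal B_{2\rho}$.*

The high maxima of $\Psi$ are attracting fixed points of gradient ascent. Iterating this map $m$ times would give a degree exponential in $m$. The next lemma reaches comparable accuracy with a degree linear in $m$.

Let $h(z,u)$ be a real polynomial map $\mathbb C^d\times\mathbb C^d\to\mathbb C^d$ of degree at most $q$, and fix $r\in(0,1]$. Call $u\in\mathbb R^d$ *$M$-regular* if, for all complex $z$ with $|z-u|\le r$,
$$|h(z,u)-u|\le Mr,\qquad\|D_zh(z,u)\|\le M,\qquad\|D_uh(z,u)\|\le1 .$$

**Lemma 5.** *For every $m\ge1$ there is a real polynomial map $Y$ of degree at most $qm$ with the following properties.*

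- *If $u$ is $M$-regular with $M\ge1$, then $|Y(u)-u|$ and $\|DY(u)\|$ are at most $(80M)^m$.*
- *If $u$ is $\frac18$-regular, then $v=h(v,u)$ has a unique solution $v(u)$ within $r/2$ of $u$. It is real and analytic in $u$, with $Dv=(\mathrm{id}-D_zh)^{-1}D_uh$, and*
$$|Y(u)-v(u)|\le4^{-m},\qquad\|DY(u)-Dv(u)\|\le6\cdot4^{-m}.$$

*Proof.* Consider the equation
$$z=u+t\,\big(h(z,u)-u\big).\tag{3}$$
It has a unique formal solution $z=\sum_{j\ge0}z_j(u)t^j$, with $z_0=u$. Comparing coefficients shows by induction that $z_j$ is a real polynomial of degree at most $1+j(q-1)$. Set $Y=\sum_{j\le m}z_j$.

Let $u$ be $M$-regular with $M\ge1/8$, and let $t\in\mathbb C$ satisfy $|t|\le1/(2M)$. The right-hand side of (3) is a $\frac12$-contraction that sends the ball $|z-u|\le r$ into the ball $|z-u|\le r/2$. By the implicit function theorem its fixed point $z(t,u)$ is holomorphic, and
$$D_uz=(\mathrm{id}-tD_zh)^{-1}\big((1-t)\,\mathrm{id}+tD_uh\big),\qquad\|D_uz\|\le18 .$$
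Cauchy's estimates in $t$ give $|z_j(u)|\le(2M)^j$ and $\|Dz_j(u)\|\le18(2M)^j$ for $j\ge1$. Summing over $j\le m$ proves the first claim. For $M=1/8$ we have $v(u)=z(1,u)$, and summing over $j>m$ proves the second. ∎

We also need a standard threshold polynomial. For $0\le b_0<b_1\le1$ and $\tau\in(0,1)$, let $L=\lceil2\log(1/\tau)/(b_1-b_0)^2\rceil$ and
$$\chi(s)=\mathbb P\big(\mathrm{Bin}(L,s)\ge L(b_0+b_1)/2\big).\tag{4}$$
This polynomial has degree at most $L$ and maps $[0,1]$ to itself. By Hoeffding's inequality, $\chi\le\tau$ on $[0,b_0]$ and $\chi\ge1-\tau$ on $[b_1,1]$.

**Lemma 6.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for all $d$ and $\xi\in(0,1/2)$, there exist polynomials $\phi:\mathbb R^d\to\mathbb R$ and $P:\mathbb R^d\to\mathbb R^d$ of degree at most $C\log(1/\xi)$ satisfying*
$$0\le\phi\le1,\qquad\phi\,(1+|P|^2)\le10,\qquad\phi\,\|DP\|\le\xi\qquad\text{on }\Theta .$$
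*Moreover, for every unit vector $e$ there is a $\theta\in\Theta$ with $\phi(\theta)\ge1-\xi$ and $|P(\theta)-e|\le2\delta$.*

*Proof.* Take $\Psi$ from Lemma 4 and let $h(z,u)=z+\nabla\Psi(z)$. By (c) and Cauchy's estimates, the first three derivatives of $\Psi$ are bounded by a universal constant $M_1\ge1$ within distance $1/2$ of $\mathcal B_{2\rho}$. Choose $r=1/(32M_1)$ and $\alpha=r/16$.

Every $u\in\mathcal B_{2\rho}$ is then $M$-regular for a universal $M\ge1$. If also $\Psi(u)\ge a_0$, then (b) gives $\|D_zh\|\le\alpha+M_1r\le1/16$ and $|h(z,u)-u|\le\alpha+r/16=r/8$. Such a point is therefore $\frac18$-regular. Since $h$ does not depend on $u$, we have $Dv=0$ there.

Let $m$ be the least integer with $12\cdot4^{-m}\le\xi$, let $Y$ be given by Lemma 5, and put
$$P(\theta)=Y(2\rho\theta)/\rho,\qquad\tau=\xi\,(80M)^{-2m}/5 .$$
After an affine change of variable, (4) gives a polynomial $\chi:[-M_0,M_0]\to[0,1]$ that is at most $\tau$ below $a_0$ and at least $1-\tau$ above $a_1$. Set $\phi(\theta)=\chi(\Psi(2\rho\theta))$. Both $P$ and $\phi$ have degree $O(\log(1/\xi))$, with a constant that depends only on $\delta$.

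Write $u=2\rho\theta$. If $\Psi(u)\ge a_0$, then $|Y(u)-u|\le1$, so $|P|\le3$, and $\|DP\|\le12\cdot4^{-m}\le\xi$. Otherwise $\phi\le\tau$, while $|P|$ and $\|DP\|$ are at most $2(80M)^m$. The stated bounds hold in both cases.

Finally, (a) provides $u$ with $|u-\rho e|\le\delta\rho$ and $\Psi(u)\ge a_1$. There $\phi\ge1-\tau$ and $|P-e|\le\delta+1/\rho\le2\delta$. ∎

The last lemma turns an approximate equality of Fisher matrices into an exact one.

**Lemma 7.** *Let $\Delta$ be a polynomial of degree $q$ with values in the symmetric $d\times d$ matrices, with $\|\Delta\|\le\xi^2$ on $\Theta$. There are polynomial maps $a_\pm:\mathbb R^d\to\mathbb R^{d+d^2}$ of degree at most $q+2$ such that $F_{a_+}-F_{a_-}=\Delta$, and $|a_\pm|\le2\sqrt d\,\xi$ on $\Theta$.*

*Proof.* Let $b(\theta)=\xi\,(\theta,\theta\theta^{\mathsf T})$, $b'(\theta)=\xi^{-1}(\Delta\theta,-\Delta/2)$ and $a_\pm=(b\pm b')/2$. The norm bound is immediate. With a dot denoting the derivative in a direction $e$,
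$$|\dot a_+|^2-|\dot a_-|^2=\langle\dot b,\dot b'\rangle=e^{\mathsf T}\Delta e+e^{\mathsf T}\dot\Delta\theta-\tfrac12\operatorname{tr}\big((e\theta^{\mathsf T}+\theta e^{\mathsf T})\dot\Delta\big)=e^{\mathsf T}\Delta e .\qquad∎$$

We can now prove Theorem 3. Apply Lemma 6 with $\xi=d^{-A-1}$ and with an accuracy $\delta'$ that is a small universal multiple of $\delta$. Apply Lemma 7 to $\Delta=\phi^2DP^{\mathsf T}DP$, and define
$$w=\Big(\phi P,\ \tfrac\phi2(1-|P|^2),\ \tfrac{\theta_1}d,\ a_-\Big),\qquad w'=\Big(0,\ \tfrac\phi2(1+|P|^2),\ \tfrac{\theta_1}d,\ a_+\Big).$$
The degrees are $O(\log d)$. By (1), both $|a_\pm|$ and $\|Da_\pm\|$ are at most $d^{-A}$ on $\Theta$ for large $d$. In each map the first two blocks together have norm $\frac\phi2(1+|P|^2)\le5$, so $|w|,|w'|\le6$.

*Part 1.* Expanding the squares gives
$$|\dot\phi P+\phi\dot P|^2+\Big(\tfrac{\dot\phi}2(1-|P|^2)-\phi\langle P,\dot P\rangle\Big)^2-\Big(\tfrac{\dot\phi}2(1+|P|^2)+\phi\langle P,\dot P\rangle\Big)^2=\phi^2|\dot P|^2 .$$
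So the first two blocks contribute $\Delta$ to $F_w-F_{w'}$, and the last block contributes $-\Delta$.

*Part 2.* The matrix $F=F_{w'}$ is the sum of $F_{a_+}$ and a matrix of rank at most two. Hence $\lambda_3(F)\le d^{-2A}$. The coordinate $\theta_1/d$ ensures $\operatorname{tr}F\ge d^{-2}$, so $\bar F\preceq d^3F$ for every $U$. Applying the inequality of arithmetic and geometric means to the two leading factors,
$$\sqrt{\det(\mathrm{id}+\kappa\bar F)}\le\Big(1+\frac\kappa2\operatorname{tr}\bar F\Big)\exp\Big(\frac\kappa2\,d^{4-2A}\Big).$$
The average of $\operatorname{tr}\bar F$ over $U$ equals $d$. In the stated range of $\kappa$ this gives $d_\kappa(U)\le2\log(2\kappa d)/\log\kappa$, which is at most $5$ for large $d$.

*Part 3.* Every prediction of $w'$ is within $1/d+\sqrt N\,d^{-A}\le2/d$ of $s\,x_{d+1}$, where $s=s(\theta)\ge0$ does not depend on $x$. The loss of the latter predictor is $\frac12(1-\min\{s,1\}\,yx_{d+1})$. Uniformly in $s$, its gap is at most half the deviation of the empirical mean of $yx_{d+1}$, and that deviation has expectation at most $n^{-1/2}$. The approximation changes the gap by at most $2/d$.

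*Part 4.* Given a unit vector $e$, take $\theta^\star$ from Lemma 6. There $|\phi P-e|\le2\delta'+\xi$ and $\frac\phi2\big|1-|P|^2\big|\le4\delta'$, which proves the first claim.

Let $X$ be the $n\times d$ matrix formed by the first $d$ coordinates of the inputs, and assume (2). For any $y\in\{\pm1\}^n$, the minimum-norm solution of $Xe=y$ has norm at most $2\sqrt{n/d}\le1$. Adding an element of $\ker X$ gives a unit vector $e$ with $Xe=y$. At the corresponding $\theta^\star$, the root mean square training error is at most
$$2\sqrt{d/n}\,(2\delta'+\xi)+4\delta'+2/d\le\delta .$$
Hence $R_n(\theta^\star)\le\delta$. ∎

### 4.3 Remarks on Theorem 3

**Other capacity measures.** Let $\mathcal C(F,\theta,n)$ be any function of the whole field $F(\cdot)$, the parameter and the sample size. Suppose that, for both models, it bounds $R(\theta)-R_n(\theta)$ for all $\theta$ with probability at least $1/2$. By part 4, $\sup_\theta\mathcal C\ge1/2-\delta$ at $n=\lfloor c_0d\rfloor$. By part 1 the same value is assigned to $w'$, whose gap is $O(n^{-1/2})$. So no such measure is both valid and tight on this class. No continuity assumption on $\mathcal C$ is needed.

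**Dimensional constants.** The theorem does not contradict the bounds of [2, 3]. It shows that their dependence on $d$ cannot be removed. Covering $w(\Theta)$ at a small constant scale takes $e^{\Omega(d)}$ balls, whereas $\kappa^{d_\kappa/2}$ is polynomial in $d$. Assuming full rank does not help, since $F\succeq\frac12(F_{a_+}+F_{a_-})\succeq\frac{\xi^2}4\mathrm{id}$.

**Optimality of the degree.** Let a map of degree $q$ and norm at most $6$ satisfy the first claims of parts 2 and 4. By (1), $\operatorname{tr}F\le72q^4+1$. The unit sphere contains $e^{\Omega(d)}$ points at mutual distance at least $1.1$, so the image contains as many points at distance at least $0.1$. Proposition 2 then forces $q=\Omega(\log d)$.

## 5 Results for trained models

The local effective dimension was designed to reflect the learning algorithm. Theorem 3 leaves one possibility open in this respect. Its overfitting parameters are stable maxima of a glassy landscape, and there is evidence that such maxima are hard to find [22]. One might hope that training never reaches hidden capacity. A different construction rules this out.

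Here the model has three outputs, each with unit Gaussian noise. The first predicts the label, and the other two have target zero. For $x$ uniform on $\{\pm1\}^k$, let
$$f_\theta(x)=\big(\langle w(\theta),x\rangle,\ g(\theta),\ \theta_d\big),\qquad\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big|f_\theta(x_i)-(y_i,0,0)\big|^2 .$$
Its Fisher information is $F=F_w+\nabla g\,\nabla g^{\mathsf T}+\nabla\theta_d\,\nabla\theta_d^{\mathsf T}$.

**Theorem 8.** *Let $\nu,\gamma\in(0,1]$ and $A\ge3$. There is a constant $C$ such that the following holds for all sufficiently large $n$. There exist a model of the above form with $d\le n^{1+\nu}$, in which $w$ and $g$ have degree at most $(\log n)^C$ and norm at most $C$ on $\Theta$, and an initial point $\theta(0)\in\Theta$, with these properties.*

1. *$\lambda_4(F(\theta))\le n^{-2A}$ on $\Theta$, and $d_{\kappa_{n,\gamma}}(U)\le10$ for every $U\subseteq\Theta$ of positive volume.*
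2. *With probability at least $1-2e^{-n}$ over the inputs, and for every $y\in\{\pm1\}^n$, the gradient flow $\theta'(t)=-\nabla\mathcal L(\theta(t))$ stays in $\Theta$ and satisfies $\mathcal L(\theta(t))\le n^{-2}$ for all $t\ge n^C$.*

The model and the initial point are chosen before the data. The trained model classifies every training point correctly, and on random labels its test error is $1/2$.

The proof, given in Appendix C, folds a linear model into the unit ball. The parameter stores a weight vector together with its orbit under $O(\log n)$ expanding maps, and the model recovers the weight vector by following the orbit backwards. The Fisher information is tiny because the backward maps contract. Gradient flow nevertheless moves the weights by a constant amount, since it travels a polynomially long path inside $\Theta$.

## 6 Discussion

The Fisher information measures how fast predictions change along a path in parameter space. It does not say whether different paths end at different predictors. We have shown that logarithmic degree suffices for this distinction to hide $\Omega(d)$ bits, and that no smaller order of degree does. A generalization bound in terms of the effective dimension alone must therefore use more than boundedness and smoothness, for instance the architecture, noise in the learner, or the length of the training path.

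Our models are constructed for the purpose, and their outputs are bounded in mean square rather than pointwise. They do not dispute the correlations that [3] measured on standard networks. It remains open whether a model of constant degree, with Fisher information of bounded trace, can have $\exp(d^{\Omega(1)})$ well-separated predictors.

## Appendix A. Proof of Proposition 2

Let $\tau=\max_\Theta\operatorname{tr}F_w$. The polynomial $Dw$ has degree at most $q-1$ and Hilbert–Schmidt norm at most $\sqrt\tau$ on $\Theta$.

We use Bernstein's inequality: a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $(2s)^j$ on $[-s,s]$ for $s\ge1$, and by $(1+\sqrt2)^j$ at the point $\mathrm i$. Apply it first along real lines through the origin, and then along the line $\operatorname{Re}z+t\operatorname{Im}z$. This gives
$$\|Dw(z)\|_{\mathrm{HS}}\le\sqrt\tau\,\big(7(1+|z|)\big)^{q-1},\qquad z\in\mathbb C^d .$$

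Let $\zeta$ be a standard complex Gaussian vector, so that $\mathbb E|\zeta|^{2q}=d(d+1)\cdots(d+q-1)\le(2d)^q$. Put $K=\max\{1,4/c\}$ and $\sigma^2=K/d$. Distinct monomials in $\zeta$ are orthogonal, so for $\theta\in\Theta$,
$$\mathbb E|w(\theta+\sigma\zeta)-w(\theta)|^2\le\sigma^2\,\mathbb E\|Dw(\theta+\sigma\zeta)\|_{\mathrm{HS}}^2\le\frac\tau d\,(784K)^q .$$

Suppose the right-hand side is at most $c^2/16$. Then the set $A_\theta=\{z:|w(z)-w(\theta)|<c/2\}$ contains $\theta+\sigma\zeta$ with probability at least $3/4$. The Cauchy–Schwarz inequality, applied to the ratio of the two Gaussian densities, gives
$$\mathbb P(\sigma\zeta\in A_\theta)\ge\tfrac9{16}\,e^{-2|\theta|^2/\sigma^2}\ge\tfrac9{16}\,e^{-cd/2}.$$
By hypothesis $e^{cd}$ of these sets are disjoint, which is impossible for large $d$. Hence $\tau\ge\frac{c^2}{16}\,d\,(784K)^{-q}$. ∎

## Appendix B. Proof of Lemma 4

For $k,l\le K$, let $G_0,G_1,\dots$ be independent arrays with i.i.d. $\mathcal N(0,1/K)$ entries, where $G_j$ is viewed as a $j$-linear map from $\mathbb R^k$ to $\mathbb R^l$. Define
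$$Z(u)=e^{-u^{\mathsf T}u/2}\sum_{j\ge0}\frac{G_j(u,\dots,u)}{\sqrt{j!}} .\tag{5}$$
The coordinates of $Z$ are independent Gaussian fields with covariance $e^{-|u-u'|^2/2}/K$. In particular, $Z$ is stationary.

**Lemma 9.** *There is a universal increasing function $\mathsf M$ such that, for every $u\in\mathbb R^k$ and $\lambda\ge1$, with probability at least $1-e^{-\lambda K}$,*
$$|Z(u+z)|\le\sqrt\lambda\,\mathsf M(|z|)\qquad\text{for all }z\in\mathbb C^k .$$

*Proof.* By stationarity we may take $u=0$. For unit vectors,
$$|e_0\otimes\dots\otimes e_j-e_0'\otimes\dots\otimes e_j'|^2\le(j+1)\sum_i|e_i-e_i'|^2 .$$
The Sudakov–Fernique inequality therefore bounds the expected multilinear norm of $G_j$ by $(j+1)^{3/2}$. By Gaussian concentration, this norm exceeds $3\sqrt\lambda\,(j+1)^{3/2}$ with probability at most $e^{-2\lambda K(j+1)}$. These probabilities sum to at most $e^{-\lambda K}$. Splitting $z$ into real and imaginary parts gives the claim with
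$$\mathsf M(s)=3e^{s^2/2}\sum_{j\ge0}\frac{(j+1)^{3/2}(\sqrt2s)^j}{\sqrt{j!}} .\qquad∎$$

To prove Lemma 4, take $k=K=d$, $l=1$, $\Psi=Z/\sqrt{2\log\rho}$ and $\beta=\alpha^2/1280$. Each event below has probability tending to one as $\rho\to\infty$, uniformly in $d$.

*Boundedness.* Apply Lemma 9 with $\lambda=2\log\rho$ at the origin and on a $1$-net of $\mathcal B_{2\rho}$ with at most $(5\rho)^d$ points. The failure probability is at most $2(5/\rho)^d$. We obtain $|\Psi(z)|\le\mathsf M(|z|)$ on $\mathbb C^d$, and $|\Psi|\le\mathsf M(2)$ within distance $1$ of $\mathcal B_{2\rho}$. In particular, the first three derivatives of $\Psi$ are bounded on $\mathcal B_{2\rho}$ by a universal constant $M_2\ge1$.

*Shape near the top.* Fix $u$ and let $W=\nabla^2\Psi(u)+\Psi(u)\,\mathrm{id}$. Expanding (5) at the origin and using stationarity shows that $\Psi(u)$, $\nabla\Psi(u)$ and $W$ are independent. For a unit vector $e$, the variables $\Psi(u)$, $\langle\nabla\Psi(u),e\rangle$ and $e^{\mathsf T}We/\sqrt2$ are centered Gaussians of variance $1/(2d\log\rho)$. Each exceeds $t>0$ with probability at most $\rho^{-dt^2}$. A $\frac14$-net of the sphere then gives
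$$\mathbb P\big(\max\{|\nabla\Psi(u)|,\|W\|\}\ge\alpha/4\big)\le3\cdot9^d\rho^{-10\beta d}.$$

Call $u$ exceptional if this event occurs together with $\Psi(u)\ge1-4\beta$, or if $\Psi(u)\ge1+\beta$. By independence, $u$ is exceptional with probability at most $4\cdot9^d\rho^{-(1+2\beta)d}$. A $(\beta/M_2)$-net of $\mathcal B_{2\rho}$ needs at most $(5M_2\rho/\beta)^d$ points, so with high probability none of them is exceptional. Comparing with the nearest net point, every $u\in\mathcal B_{2\rho}$ with $\Psi(u)\ge1-3\beta$ satisfies
$$|\nabla\Psi(u)|\le\alpha/4+\beta\le\alpha/2,\qquad\|\nabla^2\Psi(u)+\mathrm{id}\|\le\alpha/4+5\beta\le\alpha/2 .$$

*Density of high points.* A ball of radius $\delta\rho/2$ contains at least $(\delta\rho/2L)^d$ points at mutual distance at least $L$. Compare the field at these points with independent Gaussians, using the Sudakov–Fernique inequality. The maximum of $\Psi$ over the ball then has expectation at least
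$$(1-o(1))\sqrt{(1-e^{-L^2/2})\,\frac{\log(\delta\rho/2L)}{\log\rho}} ,$$
where $o(1)\to0$ as $\rho\to\infty$, uniformly in $d$. This exceeds $1-\beta/2$ if first $L$ and then $\rho$ are large. By Gaussian concentration, the maximum is below $1-\beta$ with probability at most $\rho^{-\beta^2d/4}$. Take a union bound over a $(\delta\rho/2)$-net of $\mathcal B_\rho$ with at most $(5/\delta)^d$ points. With high probability, every point of $\mathcal B_\rho$ is within $\delta\rho$ of a point where $\Psi\ge1-\beta$.

*Truncation.* Fix a large $\rho$ and a realization with all these properties. On the complex ball of radius $2\rho+1$, the Taylor polynomial of $\Psi$ of degree $q_0$ has error at most $\mathsf M(4\rho+2)2^{-q_0}$. Choose $q_0$, independently of $d$, so that this error is at most $\beta/2$, and so are the errors in the first two derivatives on $\mathcal B_{2\rho}$. The Taylor polynomial satisfies the lemma with $a_0=1-\frac52\beta$, $a_1=1-\frac32\beta$ and $M_0=\mathsf M(2)+1$. ∎

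## Appendix C. Proof of Theorem 8

### C.1 Expanding maps

**Lemma 10.** *There is a universal $C_0\ge1$ such that for every $S\ge100$ there exist $q_1$ and $M_3$ with the following property. For every $k$ and $K=\lceil C_0\log S\rceil k$, some real polynomial map $E:\mathbb R^k\to\mathbb R^K$ of degree at most $q_1$ satisfies $|E(z)|\le M_3(1+|z|)^{q_1}$ on $\mathbb C^k$, and*
$$|E|\le1,\qquad\|S^{-2}DE^{\mathsf T}DE-\mathrm{id}\|\le1/100\qquad\text{on }\mathcal B_3 .$$

*Proof.* Take $l=K$ in (5). Apply Lemma 9 with $\lambda=1$ on a $1$-net of $\mathcal B_{6S}$. Except with probability $(13S)^ke^{-K}$, the first two derivatives of $Z$ are bounded on $\mathcal B_{6S}$ by a universal constant.

For a fixed $u$ and unit vector $e$, both $Z(u)$ and $DZ(u)e$ have law $\mathcal N(0,\mathrm{id}/K)$. Their norms are within $10^{-3}$ of $1$ except with probability $4e^{-cK}$, for a universal $c>0$. A net of small universal mesh for the pairs $(u,e)$ has $O(S)^k$ elements. For large $C_0$, some realization therefore has all these norms within $2\cdot10^{-3}$ of $1$ on $\mathcal B_{6S}$, and also satisfies $|Z(z)|\le\mathsf M(|z|)$. Let $E$ be a Taylor polynomial of $\frac12Z(2Su)$, truncated as in Appendix B. ∎

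### C.2 The model

Write $L=\lceil C_0\log S\rceil$, and fix $S\ge100$ so large that $(A+1)\log L\le\frac\nu2\log(S/2)$. From now on, constants may depend on $S$ and $A$. Let $T=\Theta(\log n)$ be the least integer with $(2/S)^T\le n^{-A-1}$. Put $k=\lceil n/c_0\rceil$ and $k_j=kL^j$, and take $E_j:\mathbb R^{k_j}\to\mathbb R^{k_{j+1}}$ from Lemma 10 for $0\le j<T$.

We write the parameter as $\theta=(u/\sigma,\theta_d)$, where $u=(u_0,\dots,u_T)$, $u_j\in\mathbb R^{k_j}$ and $\sigma=3\sqrt{T+1}$. Then $d\le1+2kL^T\le n^{1+\nu}$ for large $n$. The polynomial
$$V(u)=(|u_0|^2-1)^2+\sum_{j<T}|u_{j+1}-E_j(u_j)|^2$$
measures how far $u$ is from being the orbit of a unit vector. If $V(u)\le1$, then $|u_j|\le2$ for all $j$ by induction, and so $|u|<\sigma$.

Define $h(z,u)$ by $h_T=u_T$ and
$$h_j=z_j+S^{-2}DE_j(z_j)^{\mathsf T}\big(z_{j+1}-E_j(z_j)\big),\qquad j<T .$$
Suppose $V(u)\le r^2$ and $|z-u|\le r$. The matrix $D_zh$ is block bidiagonal. Its diagonal blocks have norm at most $1/100+O(r)$, and its other blocks have norm at most $1.01/S+O(r)$. Fix a small constant $r$ for which $\|D_zh\|\le1/16$. Since $|h(u,u)-u|\le2r/S$, every $u$ with $V(u)\le r^2$ is $\frac18$-regular. By the growth bound in Lemma 10, every $u\in\mathcal B_\sigma$ is $T^{O(1)}$-regular and has $V(u)\le T^{O(1)}$.

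For $V(u)\le r^2$, let $v=v(u)$ be the fixed point from Lemma 5. Write
$$J_j=DE_j(v_j),\qquad \eta_j=v_{j+1}-E_j(v_j),\qquad H_j=J_j^{\mathsf T}J_j-\langle\eta_j,D^2E_j(v_j)\rangle .$$
The fixed point equations are $v_T=u_T$ and $J_j^{\mathsf T}\eta_j=0$. Differentiating them, we see that $\dot v=Dv\,\dot u$ is the unique solution of
$$\dot v_T=\dot u_T,\qquad H_j\dot v_j=J_j^{\mathsf T}\dot v_{j+1}\quad(j<T).\tag{6}$$
The matrix $\mathrm{id}-S^{-2}H_j$ is a diagonal block of $D_zh$, so its norm is at most $1/16$. Hence $|\dot v_j|\le\frac2S|\dot v_{j+1}|$, and
$$\|Dv_0\|\le(2/S)^T\le n^{-A-1}.\tag{7}$$

Let $\Gamma(u)=V(v)+|u-v|^2$. On the set where all blocks have norm at most $3$, the function $\sqrt V$ is Lipschitz with a constant independent of $T$, because it is the norm of a map with a bounded bidiagonal derivative. Thus $V(u)\le C_1\Gamma(u)$ for a constant $C_1\ge1$. Put $B=16C_1/r^2$.

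Choose $m=O(\log n)$ with $2^{-m}(2S)^T\le n^{-A-1}$, and let $Y=(Y_0,\dots,Y_T)$ be given by Lemma 5. Use (4) to obtain a polynomial $\phi$ in $V(u)$, with values in $[0,1]$ on $\mathcal B_\sigma$, such that $\phi\ge1-\tau$ where $V\le r^2/4$ and $\phi\le\tau$ where $V\ge r^2$. Here $\tau=T^{-C_2m}$ for a large constant $C_2$. Set
$$w=\phi\,Y_0,\qquad g=B\,\phi\,\big(V(Y)+|u-Y|^2\big).$$
Both have degree $(\log n)^{O(1)}$. Where $V\ge r^2$, Lemma 5 and the choice of $\tau$ make $|w|$, $|g|$ and $\phi\|DY\|$ at most $2^{-m}$. Where $V\le r^2$, the map $Y$ is close to $v$, so $w$ and $g$ are bounded.

On the set $\mathcal P=\{V\le r^2/4\}$, Markov's inequality on the interval $[0,r^2/4]$ gives $|\nabla\phi|\le(\log n)^{O(1)}\tau$. Together with Lemma 5, this yields
$$\big\|(w,g)-(v_0,B\Gamma)\big\|_{C^1(\mathcal P)}=O(2^{-m}),\tag{8}$$
where derivatives are taken in $u$.

### C.3 The effective dimension

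On the subspace orthogonal to $\nabla\phi$, $\nabla g$ and $\nabla\theta_d$, the quadratic form of $F$ is at most $(\sigma\phi\|D_uY_0\|)^2$. By (7), Lemma 5 and the choice of $\tau$, this is at most $n^{-2A}$ on all of $\Theta$. So $\lambda_4(F)\le n^{-2A}$.

Furthermore, $\operatorname{tr}F\ge1$, so $\bar F\preceq dF$, and $\lambda_1(F)\le(\log n)^{O(1)}$ by (1). Since $d\le n^2$ and $\kappa=\kappa_{n,\gamma}\le n$,
$$\log\det(\mathrm{id}+\kappa\bar F)\le3\log\big(1+n^3\lambda_1(F)\big)+n^{5-2A}\le(9+o(1))\log n .$$
As $\log\kappa=(1-o(1))\log n$, part 1 follows.

### C.4 The gradient flow

Start at $u_0=(1,0,\dots,0)$, $u_{j+1}=E_j(u_j)$ and $\theta_d=0$. At this point $v=u$ and $\Gamma=0$, so $\mathcal L\le5$ by (8). The loss decreases along the flow, and $\theta_d$ remains zero. While $u\in\mathcal P$ we have $|g|\le\sqrt5$, hence $B\Gamma\le3$, hence $V\le3r^2/16$. The flow therefore never reaches the boundary of $\mathcal P$, and in particular it stays in $\Theta$.

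Let $X$ be the $n\times k$ input matrix, and assume (2). We construct a descent direction at each point of the flow. From $\mathcal L\le5$ and (8) we get $|Xv_0-y|\le3\sqrt n$, and so $|Xv_0|\le4\sqrt n$. The singular values of $X$ are at least $8\sqrt n$, so the component of $v_0$ in the row space of $X$ has norm at most $1/2$. Since $|v_0|^2\ge1-\sqrt\Gamma\ge1/2$, its component in $\ker X$ has norm at least $1/2$. Hence there is a vector $\dot v_0$ of norm $O(1)$ with
$$X\dot v_0=-(Xv_0-y),\qquad2\langle\dot v_0,v_0\rangle=1-|v_0|^2 .$$
Define recursively
$$\dot v_{j+1}=J_j(J_j^{\mathsf T}J_j)^{-1}H_j\dot v_j-\eta_j,\qquad\text{and then}\qquad\dot u=\dot v-(u-v).$$
Because $J_j^{\mathsf T}\eta_j=0$ and $u_T=v_T$, these vectors satisfy (6), so $\dot v=Dv\,\dot u$. Also $|\dot v_{j+1}|\le2S|\dot v_j|+1$, which gives $|\dot u|=O((2S)^T)$.

Now differentiate in the direction $\dot u$. The derivative of $\eta_j$ is $-\eta_j$ plus a vector in the range of $J_j$, and that range is orthogonal to $\eta_j$. The derivatives of $|v_0|^2-1$, of $u-v$ and of $Xv_0-y$ equal their own negatives. So $\dot\Gamma=-2\Gamma$, and the function
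$$\mathcal L_0=\tfrac1n|Xv_0-y|^2+B^2\Gamma^2$$
has derivative at most $-2\mathcal L_0$.

By (8) and $\|X\|=O(\sqrt n)$, the derivative of $\mathcal L$ in the same direction is at most $-2\mathcal L+O(2^{-m}(2S)^T)$. This is at most $-n^{-2}$ whenever $\mathcal L\ge n^{-2}$. In that case
$$|\nabla_\theta\mathcal L|\ge|\nabla_u\mathcal L|=\Omega\big(n^{-2}(2S)^{-T}\big).$$
Since $\frac{\mathrm d}{\mathrm dt}\mathcal L=-|\nabla_\theta\mathcal L|^2$, the loss falls to $n^{-2}$ within time $O(n^4(2S)^{2T})=n^{O(1)}$, and it never rises again. ∎
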